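\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\TV}{\mathrm{TV}}

\title{Teleporting walkers need no reverse moves:\\ mixing times of the finite ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolis--Hastings rule can use a move only if the reverse move can also be proposed. We show that the teleporting ensemble sampler of Lindsey, Weare, and Zhang is free of this restriction, and we bound its mixing time from a cold start with a finite number $N$ of walkers. Consider first a finite space, a lazy proposal, and a target with no atom above $1/2$. Once every state expects at least a constant times $\log N$ walkers, the relaxation time in single-walker steps is $N+1/\Phi$ up to universal constants, where $\Phi$ is a one-way conductance of the un-Metropolized proposal. This can be exponentially smaller than the work that independent chains need to find all the states. Next consider the uniform target on any strongly connected directed graph with $n$ vertices and all loops. Order $\sqrt{n\log n}$ walkers started at one point mix in $n^{O(\log n)}$ steps, whereas $o(\sqrt n)$ walkers may never mix. After one reservoir state is adjoined, any $N$ between a constant times $\log n$ and $n$ suffices, with time $n^{O(1)}2^{(1/2+o(1))\log_2^2(n/N)}$. This bound extends to general state spaces under a one-way minorization condition. It also covers warm starts, for which we show that the constant $1/2$ is sharp.
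\end{abstract}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) algorithm usually begins with a proposal $q$ that knows how to explore, and then corrects it so that a target $\pi$ is preserved. The correction can destroy the exploration. Of the probability flow $\pi(x)q(y\,|\,x)$ from $x$ to $y$, the Metropolis--Hastings rule \cite{Hastings} keeps only the part matched by the flow from $y$ to $x$. A proposal that follows the links of a directed network, or that leaves a mode by one route and returns by another, may lose all of it. Nonreversible Metropolis--Hastings \cite{Bierkens} still requires a reverse for each move.

Lindsey, Weare, and Zhang \cite{LWZ} introduced a different correction. An ensemble of $N$ walkers evolves by cloning one walker, moving the clone with $q$, and deleting a walker, in such a way that $\pi^{\otimes N}$ is exactly invariant. They derived a mean-field limit formally and showed that it converges at an asymptotic rate that does not involve the spectral gap of the underlying chain. They did not bound the mixing time of the finite ensemble, and they expected it to find new modes no faster than independent chains \cite[Section 3.1]{LWZ}.

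We bound this mixing time without assuming that the modes are populated at the start. The ensemble turns out to use the whole one-way flow $\pi(x)q(y\,|\,x)$. For dense ensembles with a lazy proposal on a finite space, we determine the spectral gap up to a universal constant (Theorem \ref{thm:dense}). It follows that the ensemble can discover states exponentially faster than independent chains, in total work. With far fewer walkers than states, it still mixes on every strongly connected directed graph with loops, in quasi-polynomial time, provided that $N$ exceeds a birthday threshold (Theorem \ref{thm:sparse}). Adjoining one state in which idle walkers can wait brings the number of walkers down to the logarithm of the diameter (Theorem \ref{thm:res}). The directed cycle shows that these thresholds are nearly sharp, and that the leading term of the last time bound is sharp for the class of starts that it covers (Theorem \ref{thm:lower}).

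The mechanism is simple. A walker can be created only at a point that some other walker could propose, and it can be deleted only under the same condition. A move is therefore undone by the walker that made it, and no reverse proposal is needed. These are the rules of Bennett's reversible pebble game \cite{Bennett}, in which $k$ pebbles can act at a distance of order $2^k$.

Our results do not lift the curse of dimensionality. All of our upper bounds grow at least polynomially with the number of states, or of cells in the continuous case. They identify which proposals can be corrected, and at what cost in time and memory.

Barrier-independent rates for birth--death sampling have been proved for mean-field equations \cite{LLN,LWZ,LSW}. Lee, Kang, and Eun \cite{LKE} sample on directed graphs by a non-Markovian scheme that relocates to its own history. The closest mathematical work concerns kinetically constrained spin systems, because on a directed path our ensemble is a fixed-population relative of the East model. Its combinatorics appear in \cite{CDG}. Its relaxation time at low density, including the constant $1/2$, was determined in \cite{AD,CMRT08,CMRT09,CFM}, and related models on trees and undirected graphs are treated in \cite{CMRT09,HMT}. We adapt three ideas from that literature: bisection with overlapping windows \cite{CMRT08}, auxiliary long-range constraints \cite{MT}, and a bottleneck built by deterministic coarsening \cite{CFM}. Those results concern independent spins. Here the population is fixed, the target and the directed graph are arbitrary, and without a reservoir there are frozen configurations and no unconstrained site. Our trade-off between $N$ and time has the same form as the classical space--time trade-off for directed connectivity \cite{Savitch,BBRS,EPA}.

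Section \ref{sec:dyn} recalls the scheme and gives the inequality on which all of our upper bounds on mixing rest. Section \ref{sec:dense} treats dense ensembles and Section \ref{sec:sparse} sparse ones. Section \ref{sec:ex} gives examples. The proofs are in the appendices.

\section{Interacting walker dynamics}\label{sec:dyn}

Let $\pi>0$ be a probability density on $X$, let $q(y\,|\,x)$ be a transition density, and let $\Pi=\pi^{\otimes N}$ with $N\ge2$. For $\mathbf y\in X^{N+1}$ put
\[
W_l=\frac{1}{\pi(y_l)}\sum_{k\ne l}q(y_l\,|\,y_k),\qquad W=\sum_{l=1}^{N+1}W_l .
\]
One step of the scheme of \cite{LWZ} from $\bx\in X^N$ goes as follows. Choose $j$ uniformly, draw $z\sim q(\cdot\,|\,x_j)$, and set $\mathbf y=(\bx,z)$. Choose $i\le N$ with probability $W_i/(W-W_{N+1})$, and replace $x_i$ by $z$ with probability $\min\{1,(W-W_{N+1})/(W-W_i)\}$. If $W=W_{N+1}$, nothing happens. A step costs one new evaluation of $\pi$, and all times below count such steps.

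Since $z$ has density $\pi(z)W_{N+1}/N$, the density for replacing $x_i$ by $z$ is
\begin{equation}\label{eq:kernel}
\frac{\pi(z)\,W_iW_{N+1}}{N\,(W-\min\{W_i,W_{N+1}\})}.
\end{equation}
Hence the transition operator $P$ is reversible for $\Pi$.

The labels of the walkers do not matter for estimation, so we work with symmetric functions and symmetric initial laws. A deterministic start is understood to be randomly relabeled. Write $\cE(f)=\langle f,(I-P)f\rangle_\Pi$, and let $\gap(P)$ be the infimum of $\cE(f)/\Var f$ over nonconstant symmetric $f$. Its reciprocal is the relaxation time. To exclude periodicity, mixing statements refer to the lazy chain $\bar P=(I+P)/2$. We write $\TV(t)$ for the total variation distance between its law after $t$ steps and $\Pi$. The letters $c,C$ denote positive universal constants that may change from line to line, and $C_0$ is a sufficiently large universal constant.

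\begin{lem}\label{lem:basic}
Let $(\eta,x,z)\sim\pi^{\otimes(N+1)}$ with $\eta\in X^{N-1}$, and let $\omega=\min\{W_N,W_{N+1}\}$ be the smaller of the weights of $x$ and $z$. For bounded symmetric $f$,
\begin{equation}\label{eq:basic}
\E\big[\omega\,(f(\eta,x)-f(\eta,z))^2\big]\le 4N\,\cE(f).
\end{equation}
If $T\ge1$ and $\Var f\le T\cE(f)+\delta\osc(f)^2$ for all such $f$, where $\osc f=\sup f-\inf f$, then
\begin{equation}\label{eq:decay}
\Var(\bar P^tf)\le e^{-t/(2T)}\Var f+\delta\osc(f)^2 .
\end{equation}
\end{lem}

See Appendix \ref{app:basic} for the proof. The normalization $W$ couples all of the walkers and can have heavy tails, but it does not appear in \eqref{eq:basic}. The left side is also increasing in $q$, so we may discard any part of the proposal that is not useful.

\section{Dense ensembles}\label{sec:dense}

Let $X$ have $n\ge2$ points, and put $p=\min_x\pi(x)$. Define the \emph{one-way conductance}
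\[
\Phi=\min_{\emptyset\ne A\subsetneq X}\ \frac1{\pi(A)}\sum_{x\in A,\ y\notin A}\pi(x)\,q(y\,|\,x).
\]
The denominator is the mass of the set being left, even when that set is the larger side. Thus $\Phi>0$ exactly when $q$ is irreducible. No relation between $q$ and $\pi$ is assumed.

\begin{thm}\label{thm:dense}
Suppose that $X$ is finite, that $q(x\,|\,x)\ge\frac12$ and $\pi(x)\le\frac12$ for all $x$, and that $Np\ge C_0\log N$. Then
\[
c\min\{1/N,\Phi\}\le\gap(P)\le3\min\{1/N,\Phi\}.
\]
In particular, from every initial ensemble, $\TV(t)\le\varepsilon$ once
\[
t\ge C\,(N+1/\Phi)\,\big(N\log(1/p)+\log(1/\varepsilon)\big).
\]
\end{thm}

See Appendix \ref{app:dense} for the proof.

For a lazy proposal, \cite[Theorem 2]{LWZ} gives a mean-field rate of at least $1/2$ per sweep of $N$ steps. Theorem \ref{thm:dense} shows that a dense ensemble has a gap of this order precisely when $N$ is at least of order $1/\Phi$.

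The proof of the upper bound applies to every $\Pi$-reversible scheme in which a step changes at most one walker, to a point drawn from $q$ at a uniformly chosen walker. Under the hypotheses of the theorem, no other rule for deletion and acceptance can improve the gap by more than a constant factor.

\section{Sparse ensembles}\label{sec:sparse}

When $N\ll n$, most walkers sit at points that no other walker can propose. Such a walker can be removed only after a temporary chain of other walkers has been built to reach it.

\subsection{The birthday threshold}

In the unmodified scheme, the walkers for that chain can be supplied by coincidences. These become common when $N$ is about $\sqrt n$.

\begin{thm}\label{thm:sparse}
Suppose that $X$ is finite, that $q(x\,|\,x)>0$ for all $x$, and that the directed graph $\{(x,y):q(y\,|\,x)>0\}$ is strongly connected with diameter $D$. Let $\kappa$ be the least positive value of $q$, and let $k=\lceil\log_2(2D)\rceil$. If $N^2\ge C_0nk$, then from every ensemble with at most $N-k$ distinct positions, and for $\varepsilon\in(0,1)$,
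\[
\TV(t)\le\varepsilon+2e^{-cN^2/n}\qquad\text{for}\quad t\ge\kappa^{-1}(N/p)^{Ck}\log(2/\varepsilon).
\]
\end{thm}

In particular, all of the walkers may start at one point. The term $2e^{-cN^2/n}$ bounds the mass of the configurations that the chain cannot reach. The proof, in Appendix \ref{app:sparse}, identifies the communicating class of the start and proves a Poincar\'e inequality on the whole of it, including its nearly frozen configurations.

\subsection{Ensembles with a reservoir}\label{sec:res}

Spare walkers can also be supplied by design. Now let $X$ be a general state space, and let $q_0$ be a starting density that we can sample and evaluate. Adjoin a point $\partial$, and run the same scheme on $X\cup\{\partial\}$ with target and proposal
\[
\hat\pi=\theta\pi+(1-\theta)\delta_\partial,\qquad
\hat q(\cdot\,|\,\partial)=\tfrac12\delta_\partial+\tfrac12q_0,\qquad
\hat q(\cdot\,|\,x)=q(\cdot\,|\,x)\quad(x\in X).
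\]
Here $\Pi$ and $\TV$ refer to $\hat\pi^{\otimes N}$. Under this law, the walkers outside the reservoir $\partial$ are independent samples from $\pi$. We shall require $0<\theta\le1/100$, which can be arranged given an upper bound on the normalizing constant of $\pi$.

Suppose that $X$ is partitioned into cells $X_1,\dots,X_n$ with $\pi(X_v)\ge p>0$, and put $X_0=\{\partial\}$. Suppose that each $v\ge1$ has a predecessor $v^-\in\{0,\dots,v-1\}$ such that, for some $\kappa\in(0,1]$,
\begin{equation}\label{eq:minor}
q(y\,|\,x)\ge\kappa\,\pi(y)\qquad\text{for all }x\in X_{v^-},\ y\in X_v,
\end{equation}
where $q(y\,|\,\partial)$ means $q_0(y)$. The predecessors define a tree rooted at $0$, whose depth we call $D$. Nothing is assumed about moves toward the root or within a cell. On a finite space, such a tree exists whenever every state can be reached from the support of $q_0$. Put
\[
\rho=\theta Np,\qquad\lambda=\max\{0,\log_2(1/\rho)\},
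\]
so that each cell expects at least $\rho$ walkers.

\begin{thm}\label{thm:res}
Assume \eqref{eq:minor}, $0<\theta\le1/100$, and $N\ge C_0\log(2D)$. Start with all walkers at $\partial$, or from any symmetric law whose density with respect to $\Pi$ is at most $e^{N/10}$. Then
\[
\TV(t)\le e^{-N/20}\qquad\text{for}\quad t\ge\kappa^{-1}(nN)^C\,2^{\lambda^2/2+C\lambda\log(2+\lambda)} .
\]
\end{thm}

See Appendix \ref{app:res} for the proof. Neither the spectral gap nor the invariant law of $q$ enters the bound.

\subsection{Optimality}

One example gives lower bounds for both of the preceding theorems.

\begin{thm}\label{thm:lower}
Let $X=\{1,\dots,n\}$ with $n\ge3$, let $\pi$ be uniform, and let $q(x\,|\,x)=q(x+1\,|\,x)=\frac12$, cyclically. If a reservoir is used, take $q_0=\delta_1$. If not, put $\theta=1$. Let $\lambda=\log_2(n/(\theta N))$.
\begin{enumerate}
\item[(a)] Without a reservoir, from any ensemble in which two walkers coincide, $\TV(t)\ge1-3N^2/n$ for all $t$.
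\item[(b)] With a reservoir and all walkers started at $\partial$, no walker ever visits a site larger than $N2^{N+1}$.
\item[(c)] In both cases, if $\theta N\ge1$ and $\lambda\ge3$, there is a symmetric initial law of density at most $16$ for which $\TV(t)\ge\frac14$ whenever $t\le2^{(\lambda-3)^2/2}/(256n)$.
\end{enumerate}
\end{thm}

See Appendix \ref{app:lower} for the proof. By (a), the number of walkers in Theorem \ref{thm:sparse} is sharp up to a factor of order $\sqrt{\log n}$. By (b), the number in Theorem \ref{thm:res} is of the order needed to visit every state. By (c), the term $\lambda^2/2$ in Theorem \ref{thm:res} cannot be improved for its class of initial laws.

Quasi-polynomial time is also unavoidable for a much wider class of methods. In the probabilistic NNJAG model, an algorithm moves pebbles along arcs, jumps them to other pebbles, and computes freely with the names of the vertices that they occupy. Edmonds, Poon, and Achlioptas \cite{EPA} proved that with $O(n^{1-\delta})$ bits of memory, for fixed $\delta>0$, such an algorithm needs time $2^{\Omega(\log^2n)}$ to decide directed $s$--$t$ connectivity. A sampler for the uniform law on the set reachable from $s$, with error at most $1/(2n)$, decides connectivity in $O(n)$ runs. Every such sampler in that model therefore obeys the same lower bound.

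\section{Examples}\label{sec:ex}

\subsection{Exponentially faster discovery}

Let $\pi$ be uniform on $\{1,\dots,n\}$. Let $q$ hold with probability $\frac12$, advance cyclically with probability $\frac14$, and reset to $1$ with probability $\frac14$. Started at $1$, any number of independent copies of $q$ need $2^{\Omega(n)}$ steps in total to find the state $n$. The Metropolized chain never passes the state $2$. Every nonempty proper subset is left by an advancing arc, so $\Phi\ge1/(4n)$. By Theorem \ref{thm:dense}, an ensemble of order $n\log n$ teleporting walkers has relaxation time $O(n\log n)$ and mixes from every start in $O(n^2\log^3n)$ steps.

\subsection{A symmetric proposal}

The flow $\pi(x)q(y\,|\,x)$ can be one-sided even when $q$ is symmetric. On $\{0,1,2,3\}$ take $\pi\propto(1,\epsilon,1,\epsilon)$ with $\epsilon\le\frac14$. Let $q$ be symmetric with
\[
q(1\,|\,0)=q(3\,|\,2)=\epsilon,\qquad q(2\,|\,1)=q(0\,|\,3)=\tfrac14,
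\]
and with the remaining mass on the diagonal. The Metropolis flow between the basins $\{3,0\}$ and $\{1,2\}$ is $O(\epsilon^2)$, so its relaxation time is at least $c\epsilon^{-2}$. Each arc of the cycle $0\to1\to2\to3\to0$ carries one-way flow at least $c\epsilon$, so $\Phi\ge c\epsilon$. With $N$ of order $\epsilon^{-1}\log(1/\epsilon)$, the whole ensemble has relaxation time $O(\epsilon^{-1}\log(1/\epsilon))$. For $\epsilon=e^{-\beta}$, teleportation halves the Arrhenius exponent.

\subsection{Arbitrary directed graphs}

Let $X$ consist of the $n$ vertices reachable from a vertex $s$ in a directed graph, with loops added at any sinks. Let $q$ choose a uniform out-neighbor, and take $\pi$ uniform, $q_0=\delta_s$, and $\theta=1/100$. Then \eqref{eq:minor} holds with $\kappa=1$ on a breadth-first tree. For $C_0\log(2n)\le N\le n$, Theorem \ref{thm:res} gives mixing within
\[
n^{O(1)}\,2^{(1/2+o(1))\log_2^2(n/N)}
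\]
steps as $n\to\infty$. For $N$ of order $\log n$, the ensemble occupies $O(\log^2n)$ bits, as does Savitch's algorithm \cite{Savitch}. For $N=n/2^{\sqrt{\log n}}$ the time is polynomial, as in the algorithm of Barnes, Buss, Ruzzo, and Schieber \cite{BBRS}. One reversible Markov chain covers the whole range, and it produces uniform samples.

\appendix

\section{Dirichlet form computations}\label{app:basic}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The deletion rule is a Metropolized Gibbs step in the sense of \cite{Liu}. We compare it with the plain Gibbs step, which deletes $y_l$ with probability $W_l/W$, as in \cite{Zhu}. Let $\mathbf y\sim\pi^{\otimes(N+1)}$, let $f_l$ be the value of $f$ on $\mathbf y$ with $y_l$ omitted, and let $\bar f=\sum_lW_lf_l/W$. Terms with $W=0$ are read as zero. By \eqref{eq:kernel} and exchangeability,
\begin{align*}
\cE(f)&\ge\frac12\E\Big[\frac{W_NW_{N+1}}{W}(f_N-f_{N+1})^2\Big]
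=\frac1{2N(N+1)}\E\sum_{l,m}\frac{W_lW_m}{W}(f_l-f_m)^2\\
&=\frac1{N(N+1)}\E\sum_lW_l(f_l-\bar f)^2
=\frac1{2N}\E\big[W_N(f_N-\bar f)^2+W_{N+1}(f_{N+1}-\bar f)^2\big].
\end{align*}
The last bracket is at least $\omega(f_N-f_{N+1})^2/2$, which proves \eqref{eq:basic}.

The second claim is the usual consequence of a weak Poincar\'e inequality \cite{RW}. Since $0\le\bar P\le I$, we have $\Var(\bar Pf)\le\Var f-\cE(f)/2$. Also $\bar P$ does not increase the oscillation. Hence $a_t=\Var(\bar P^tf)-\delta\osc(f)^2$ satisfies $a_{t+1}\le(1-\frac1{2T})a_t$, and \eqref{eq:decay} follows.
\end{proof}

If the initial law has density $f$, then by reversibility the law at time $t$ has density $\bar P^tf$. Thus $\TV(t)^2\le\Var(\bar P^tf)$.

\section{Dense ensemble proof}\label{app:dense}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
For the upper bound, let $A$ attain $\Phi$ and let $f$ be the indicator of $A^N$. Then $\cE(f)\le\pi(A)^N\Phi$, and $\Var f\ge\pi(A)^N/2$ because $\pi(A)^N\le e^{-Np}$. So $\gap(P)\le2\Phi$. Since $\pi\le\frac12$, some set has mass in $[\frac14,\frac34]$. The number of walkers in it has variance at least $3N/16$ and Dirichlet form at most $\frac12$. So $\gap(P)\le3/N$.

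For the lower bound we may assume that $\gamma:=\min\{1,N\Phi\}>0$. Write $N_x$ and $\eta_x$ for the numbers of walkers at $x$ in $\bx$ and in $\eta$. Let
\[
G=\{\bx:N_x>N\pi(x)/48\text{ for all }x\},\qquad g=f-\E[f\,|\,G].
\]
We combine a Poincar\'e inequality on $G$ with Lyapunov functions off $G$, in the manner of \cite{BBCG}.

\emph{Step 1: the set $G$.} Consider the continuous-time chain that resamples each walker from $\pi$ at rate one and suppresses moves out of $G$. It is reversible for $\Pi(\cdot\,|\,G)$. Let $a_x$ be the least integer exceeding $N\pi(x)/48$. Walkers depart from $x$ at total rate $r_x(N_x)$, where $r_x(j)=j\one\{j>a_x\}$. Note that $r_x(j+1)-r_x(j)\ge1$ for $j\ge a_x$.

Take two occupation vectors in $G$ that consist of a common part $\zeta$ and one extra walker each. Let $\zeta$ evolve with the rates $r_x$, and let an extra walker at $x$ jump at rate $r_x(\zeta_x+1)-r_x(\zeta_x)$. The two extra walkers can be made to jump together, to the same point, at rate one. Hence the semigroup multiplies the largest difference of a function across such pairs by at most $e^{-t}$. Such pairs connect all occupation vectors in $G$, so applying this to an eigenfunction shows that the gap is at least one (cf.\ \cite[Theorem 13.1]{LP}).

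If $x\ne z$ and both $(\eta,x)$ and $(\eta,z)$ lie in $G$, then laziness gives $\omega\ge N/96$. By \eqref{eq:basic},
\begin{equation}\label{eq:good}
\E[\one_Gg^2]\le\frac N2\,\E\big[\one\{(\eta,x),(\eta,z)\in G\}(f(\eta,x)-f(\eta,z))^2\big]\le192N\cE(f).
\end{equation}

\emph{Step 2: one auxiliary chain for each site.} Fix $z$, and put $b_z(\bx)=\sum_jq(z\,|\,x_j)$. For $\eta\in X^{N-1}$ let $a=\pi(\supp\eta\cup\{z\})$ and $m=N\pi(z)/a$, so that $m\ge Np\ge48$. For $x\ne z$, call $(\eta,x)$ active if $\eta_x\ge N\pi(x)/(2a)$ and $\eta_z\le m/2$. For an active pair set
\[
r=\begin{cases}\gamma\eta_z/2,&\eta_z\ge1,\\ \min\{\gamma/2,\ b_z(\eta,x)\},&\eta_z=0.\end{cases}
\]
Let $\cL_z$ be the generator under which, for each active pair, a walker whose companions are $\eta$ jumps from $x$ to $z$ at rate $r/N$ and from $z$ to $x$ at rate $r\pi(x)/(N\pi(z))$. It is reversible for $\Pi$.

For an active pair, the weight of $z$ in $(\eta,x,z)$ is $b_z(\eta,x)/\pi(z)\ge r/\pi(z)$. The weight of $x$ is at least $N/(4a)=m/(4\pi(z))\ge r/\pi(z)$. Thus $r\le\pi(z)\omega$, and the Dirichlet forms $\cE_z$ of these generators satisfy
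\begin{equation}\label{eq:sumz}
\sum_z\cE_z(f)\le\E\big[\omega(f(\eta,x)-f(\eta,z))^2\big]\le4N\cE(f).
\end{equation}

An active pair has $x\in\supp\eta$. Hence $\cL_z$ conserves $\supp\bx\cup\{z\}$, and we may regard $a$ and $m=m_z(\bx)$ as conserved functions of $\bx$. Suppose that $N_z=j\le m/2$. A walker fails to be active only if it is at $z$ or at an occupied site with $N_x<1+N\pi(x)/(2a)$. There are at most $N/2+n\le3N/4$ such walkers. So $N_z$ increases at rate at least $\gamma j/8$ if $j\ge1$, and at least $\frac14\min\{\gamma/2,b_z\}$ if $j=0$. From any value $j$, it decreases at rate at most $\min\{\gamma j^2/(2m),\ \gamma N/4\}$.

\emph{Step 3: Lyapunov functions.} Put $s=\lfloor m/48\rfloor\ge1$. Define $u(0)=1$ and $u(j+1)=u(j)-\delta_j$, where
\[
\delta_j=\frac1{(j+1)(j+2)}\quad(j\le s),\qquad\delta_j=2^{s-j}\delta_s\quad(j>s).
\]
Then $u(j)=1/(j+1)$ for $j\le s$. Moreover $u\ge u(s)-2\delta_s\ge\delta_s$ everywhere, and $\delta_{j-1}\le3\delta_j$. Let $U_z=u(N_z)$. If $1\le N_z=j\le m/24$, then
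\[
\cL_zU_z\le-\frac{\gamma j}8\delta_j+\frac{3\gamma j^2}{2m}\delta_j\le-\frac{\gamma j}{16}\delta_j .
\]
If $j>m/24$, then $\delta_{j-1}\le2^{-s}\delta_s$. Altogether,
\[
-\frac{\cL_zU_z}{U_z}\ge\frac18\min\Big\{\frac\gamma2,b_z\Big\}\one\{N_z=0\}+\frac\gamma{48}\one\Big\{1\le N_z\le\frac{m_z}{48}\Big\}-\gamma N2^{-Np/48}.
\]

For $\bx\notin G$, the sum over $z$ of the first two terms is at least $\gamma/384$. This is clear if the second indicator is one for some $z$. Otherwise every $x$ in $A=\supp\bx$ has $N_x>N\pi(x)/(48\pi(A))$. Then $A\ne X$, since $\bx\notin G$, and $\sum_{z\notin A}b_z\ge N\Phi/48\ge\gamma/48$, which gives the claim.

For a reversible generator and a positive function $U$, the expectation $\E[g^2(-\cL U)/U]$ is at most the Dirichlet form of $g$. This follows from the inequality $(g_1^2/U_1-g_2^2/U_2)(U_1-U_2)\le(g_1-g_2)^2$. Summing over $z$ and using \eqref{eq:sumz}, we obtain
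\[
\frac\gamma{384}\E[\one_{G^c}g^2]\le4N\cE(f)+\gamma N^22^{-Np/48}\,\E g^2 .
\]
For $C_0$ large we have $384N^22^{-Np/48}\le\frac12$. Together with \eqref{eq:good}, this gives $\Var f\le\E g^2\le CN\gamma^{-1}\cE(f)$, which is the lower bound on the gap. The mixing bound follows from \eqref{eq:decay}, since every initial density is at most $p^{-N}$.
\end{proof}

\section{Birthday threshold proof}\label{app:sparse}

Call $x$ a \emph{parent} of $y$ if $q(y\,|\,x)>0$. Each point is its own parent. A \emph{flip} adds to a multiset a point that has a parent in it, or undoes such an addition. A flip remains a flip in the presence of further points. A \emph{move} is an addition followed by a removal. By \eqref{eq:kernel}, every change that $P$ can make is a move, and every move has $\omega\ge\kappa$.

Write $u\Rightarrow_jv$ if flips join $\{u,v\}$ to $\{u\}$ through multisets of size at most $j+2$. Write $u\sim_jv$ if flips join $\{u\}$ to $\{v\}$ through multisets of size at most $j+1$. Both relations persist when $j$ increases, and they have the following properties.
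\begin{enumerate}
\item[(i)] If $u$ is a parent of $v$, then $u\Rightarrow_0v$.
\item[(ii)] If $u\Rightarrow_jw$ and $w\Rightarrow_jv$, then $u\Rightarrow_{j+1}v$. This is Bennett's recursion: pass from $\{u,v\}$ to $\{u,w,v\}$, then to $\{u,w\}$, then to $\{u\}$.
\item[(iii)] If $u\Rightarrow_jv$ and $v\Rightarrow_ju$, then $u\sim_{j+1}v$, by way of $\{u,v\}$.
\item[(iv)] If $u\sim_jv$, then $u$ and $v$ are interchangeable on either side of $\Rightarrow_j$. Indeed, flips join $\{u,w\}$ to $\{v,w\}$ within size $j+2$.
\end{enumerate}
Since $2^k\ge D$, properties (i) and (ii) give $u\Rightarrow_kv$ for all $u$ and $v$.

Let $\xi$ be a multiset with $|\xi|\le N+1$. An \emph{erasure} deletes a member $v$ for which another member $u$ satisfies $u\Rightarrow_{N+1-|\xi|}v$. Call $\xi$ \emph{reducible} if some sequence of erasures leaves a single point. The next lemma shows that the order of erasures is irrelevant.

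\begin{lem}\label{lem:confl}
If $\xi-v$ is obtained from $\xi$ by an erasure, then $\xi$ is reducible if and only if $\xi-v$ is.
\end{lem}

\begin{proof}
One direction is immediate. For the other we use induction on $|\xi|$, the case $|\xi|=2$ being trivial. Regard the members of $\xi$ as distinguishable, and put $j=N+1-|\xi|$. Let $v$ be erased by $u$. Let a complete reduction of $\xi$ begin with the erasure of $v'$ by $u'$. We may assume that $v'$ and $v$ are different members.

Suppose that $u=v'$ and $u'=v$. Then $v\sim_{j+1}v'$ by (iii). By (iv), the reduction of $\xi-v'$ also works for $\xi-v$, with $v'$ in place of $v$.

In all other cases, $v$ can be erased from $\xi-v'$. If $u\ne v'$, use $u$. If $u=v'$, then $u'\ne v$, and $u'\Rightarrow_{j+1}v$ by (ii). Symmetrically, $v'$ can be erased from $\xi-v$. Since $\xi-v'$ is reducible, so is $\xi-v-v'$ by induction, and hence so is $\xi-v$.
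\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
\emph{Step 1: the class.} Let $\cR\subset X^N$ be the set of reducible ensembles. Both ends of a move are obtained by an erasure from the same multiset of size $N+1$. By Lemma \ref{lem:confl}, the chain neither enters nor leaves $\cR$. An ensemble with at most $N-k$ distinct positions lies in $\cR$: after $k$ duplicates have been erased, any member can erase any other.

We claim that under $\Pi$ the probability of more than $N-k$ distinct positions is at most $2e^{-cN^2/n}$. Since $k\le n$, we have $k\le N/16$, and we may assume that $N\le2n$. Call a state heavy if its mass is at least $1/(2n)$. The heavy states have total mass at least $\frac12$. Except with probability $e^{-N/32}$, at least $N/8$ of the first $\lceil N/2\rceil$ walkers are at heavy states. If they include fewer than $k$ duplicates, they occupy a set of mass at least $N/(32n)$. The number of later walkers in this set is binomial with mean at least $N^2/(96n)\ge2k$. It is below $k$ with probability at most $e^{-N^2/(768n)}$. This proves the claim, so
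\begin{equation}\label{eq:mass}
\Pi(\cR^c)\le2e^{-cN^2/n}.
\end{equation}

\emph{Step 2: changes involving few walkers.} Call $\bx$ and $\bx'$ \emph{close} if they agree outside a nonempty index set $I$ with $|I|\le2k$, and flips join the multisets $\bx_I$ and $\bx'_I$ within size $|I|+1$.

In that case $\bx_I$ and $\bx'_I$ are also joined by moves. To see this, pad each multiset of size less than $|I|$ by repeating its points. Two multisets of size $|I|$ with the same support are joined by moves of duplicates. A flip between $\xi$ and $\xi+z$, with $|\xi|<|I|$, is imitated by moving a repeated point to $z$. A visit to size $|I|+1$ is already a move.

For symmetric $f$, let $\Delta_0(\bx)$ be the maximum of $(f(\bx)-f(\bx'))^2$ over single moves, and let $\Delta(\bx)$ be its maximum over close $\bx'$. By \eqref{eq:basic}, $\E\Delta_0\le4N^2\cE(f)/(\kappa p)$. For a given $I$, a shortest sequence of moves visits distinct multisets and has length at most $n^{|I|}$. By the Cauchy--Schwarz inequality and $n\le1/p$,
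\[
(f(\bx)-f(\bx'))^2\le n^{|I|}\sum_{\mathbf a\in X^I}\Delta_0(\mathbf a,\bx_{I^c})\le p^{-4k}\,\E[\Delta_0\,|\,\bx_{I^c}].
\]
There are at most $N^{2k}$ sets $I$. Therefore
\begin{equation}\label{eq:close}
\E\Delta\le\kappa^{-1}(N/p)^{Ck}\cE(f).
\end{equation}

\emph{Step 3: assembling $k$ spare walkers.} Fix $o\in X$, and define $g(\mathbf y)=f(o,\dots,o,\mathbf y)$ for $\mathbf y\in X^{N-k}$. The multiset consisting of $k$ copies of $o$ and one point $y_i$ is joined to $\{o\}$ within size $k+2$, because $o\Rightarrow_ky_i$. Thus changing one coordinate of $\mathbf y$ gives a close ensemble. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} yields
\[
\Var g\le N\,\E\Delta(o,\dots,o,\mathbf y)\le Np^{-k}\,\E\Delta .
\]

Now let $\bx\in\cR$, and take the first $k$ erasures of a complete reduction. Let $J$ index the erased walkers, and let $I$ index both the erased and the erasing walkers, so that $|I|\le2k$. These erasures are performed by flips on $\bx_I$ within size $|I|+1$. A surviving member $u$ of $\bx_I$ satisfies $u\Rightarrow_ko$. Within the same size bound we can therefore add $o$, and then $k-1$ further copies of it. So $\bx$ is close to the ensemble in which the walkers of $J$ are moved to $o$, and $(f(\bx)-g(\bx_{J^c}))^2\le\Delta(\bx)$. Summing over the at most $N^k$ possible sets $J$ and using \eqref{eq:close}, we find
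\[
\E\big[\one_\cR(f-\E g)^2\big]\le2\E\Delta+2N^k\Var g\le\kappa^{-1}(N/p)^{Ck}\cE(f).
\]
Applied to functions that vanish off $\cR$, this is a Poincar\'e inequality for the chain on $\cR$ with invariant law $\Pi(\cdot\,|\,\cR)$. The initial density is at most $p^{-N}$. The theorem follows from \eqref{eq:decay}, applied on $\cR$, and \eqref{eq:mass}.
\end{proof}

\section{Reservoir proof}\label{app:res}

Here $\eta\sim\hat\pi^{\otimes(N-1)}$, and $b=b(\eta)$ is the number of its walkers at $\partial$. Let $\pi_v=\pi(\cdot\,|\,X_v)$. For bounded symmetric $f$ put
\[
\nabla_zf(\eta)=f(\eta,z)-f(\eta,\partial),\qquad\Gamma_v(\eta)=\int(\nabla_zf(\eta))^2\,\pi_v(dz).
\]
When $b\ge1$, let $h_v(\eta)$ be the tree distance from $v$ to its nearest strict ancestor whose cell is occupied. If $b\ge1$, $h_v=1$, and $z\in X_v$, then $\omega(\eta,\partial,z)\ge\kappa/2$. Hence \eqref{eq:basic} gives
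\begin{equation}\label{eq:base}
\sum_v\E\big[\one\{b\ge1,\ h_v=1\}\Gamma_v\big]\le B:=\frac{16N^2}{\kappa\rho}\cE(f).
\end{equation}
Define
\[
L=\min\Big\{D,\Big\lceil\frac2\rho\log(24nN)\Big\rceil\Big\},\qquad
M=\max_v\E\big[\one\{b\ge N/2,\ h_v\le L\}\Gamma_v\big].
\]
We first bound the variance by $M$, adapting \cite{MT}. We then bound $M$ by $B$, adapting \cite{CMRT08}.

\begin{lem}\label{lem:long}
$\Var f\le NM+Ne^{-N/3}\osc(f)^2$.
\end{lem}

\begin{proof}
Let $\mathcal F_v$ reveal the labels and positions of the walkers in $X_v\cup\dots\cup X_n$. Then $\mathcal F_1$ determines $\bx$ and $\mathcal F_{n+1}$ is trivial, so
\[
\Var f=\sum_{v=1}^n\E\Var\big(\E[f\,|\,\mathcal F_v]\ \big|\ \mathcal F_{v+1}\big).
\]
Given $\mathcal F_{v+1}$, the variable $\E[f\,|\,\mathcal F_v]$ is a function of independent variables, one for each unrevealed walker. Each records the position of its walker if that lies in $X_v$, and the symbol $*$ otherwise. Apply the Efron--Stein inequality in the form $\Var Z\le\sum_i\E(Z-Z_i)^2$, where $Z_i$ is obtained by setting the $i$th variable to $*$. By symmetry,
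\begin{equation}\label{eq:ES}
\Var f\le N\sum_v\hat\pi(X_v)\,\E\big[\E[Y_v\,|\,\mathcal G_v,z]^2\big],\qquad Y_v=f(\eta,z)-f(\eta,x').
\end{equation}
Here $\eta$, $z\sim\pi_v$, and $x'\sim\hat\pi(\cdot\,|\,X_0\cup\dots\cup X_{v-1})$ are independent, and $\mathcal G_v$ is the analogue of $\mathcal F_v$ for $\eta$.

We use the bound $\mathbb P(\mathrm{Bin}(N,\theta)\ge a)\le(eN\theta/a)^a$. Let $H_v\in\mathcal G_v$ be the event that at least $3N/4$ walkers of $\eta$ are unrevealed. Off $H_v$, at least $N/5$ walkers are outside the reservoir. Hence $\mathbb P(H_v^c)\le(5e\theta)^{N/5}\le e^{-N/3}$.

Let $G_v$ be the event that $b\ge N/2$ and $h_u\le L$ for all $1\le u\le v$. If $b\ge1$ and $h_u>L$, then $L<D$ and the $L$ nearest strict ancestors of $u$ have empty cells. None of these cells is revealed by $\mathcal G_v$. Therefore, on $H_v$,
\[
\mathbb P(G_v^c\,|\,\mathcal G_v)\le(4e\theta)^{N/4}+ne^{-3\rho L/4}\one\{L<D\}\le\frac1{12N}.
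\]
Splitting $Y_v$ according to $G_v$ and using the Cauchy--Schwarz inequality gives
\[
\E\big[\E[Y_v\,|\,\mathcal G_v,z]^2\big]\le2\E[\one_{G_v}Y_v^2]+\frac1{6N}\E Y_v^2+e^{-N/3}\osc(f)^2 .
\]
Since $Y_v=\nabla_zf-\nabla_{x'}f$, we have $\E[\one_{G_v}Y_v^2]\le4M$. The law of $x'$ is at most $\hat\pi/(1-\theta)$, so
\[
\sum_v\hat\pi(X_v)\E Y_v^2\le\Big(2+\frac{2\theta}{1-\theta}\Big)\Var f\le3\Var f .
\]
Thus \eqref{eq:ES} gives $\Var f\le8\theta NM+\frac12\Var f+\theta Ne^{-N/3}\osc(f)^2$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:short}
With $K=\lceil\log_2L\rceil+1$, we have $M\le CN(52K)^K2^{\lambda^2/2+2\lambda}B$.
\end{lem}

\begin{proof}
Let $\eta^a$ denote $\eta$ with one reservoir walker moved to $a$. Expanding the definitions shows that
\[
\nabla_zf(\eta)=\nabla_af(\eta)+\nabla_zf(\eta^a)-\nabla_af(\eta^z).
\]
So for $b\ge1$ and any $v,w\ge1$,
\begin{equation}\label{eq:three}
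\Gamma_v(\eta)\le3\Gamma_w(\eta)+3\int\Gamma_v(\eta^a)\,\pi_w(da)+3\int\Gamma_w(\eta^z)\,\pi_v(dz).
\end{equation}
Let $\eta(X_u)$ be the number of walkers in $X_u$. For symmetric $F\ge0$,
\[
\hat\pi(X_u)\,\E\Big[b\int F(\eta^a)\,\pi_u(da)\Big]=(1-\theta)\,\E\big[\eta(X_u)F(\eta)\big],
\]
as one sees by writing $b$ and $\eta(X_u)$ as sums over the walkers. Hence for $\beta\ge N/4$,
\begin{equation}\label{eq:change}
\E\Big[\one\{b\ge\beta\}\int F(\eta^a)\,\pi_u(da)\Big]\le\frac4\rho\,\E\big[\one\{b\ge\beta-1\}\,\eta(X_u)F(\eta)\big].
\end{equation}
If the left side is restricted to those $\eta$ for which $X_u$ is empty, then the factor $\eta(X_u)$ on the right can be replaced by one.

Fix a cell, and relabel the branch from the root to it as $0,1,\dots,m$. Put
\[
A(\ell,\beta)=\sum_{v=1}^m\E\big[\one\{b\ge\beta,\ X_v\text{ empty},\ h_v\le\ell\}\Gamma_v\big].
\]
By \eqref{eq:base}, $A(1,\beta)\le B$ for $\beta\ge1$. We claim that for integers $1\le s\le\ell$ and for $\beta\ge N/4$,
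\begin{equation}\label{eq:rec}
A(2\ell-s+1,\beta)\le\Big(4+\frac{24}{\rho s}\Big)A(\ell,\beta-1).
\end{equation}
The terms with $h_v\le\ell$ contribute $A(\ell,\beta)$. For those with $\ell<h_v\le2\ell-s+1$, average \eqref{eq:three} over the window $w\in\{v-\ell,\dots,v-\ell+s-1\}$. For each such $w$, the cells $X_w,\dots,X_v$ are empty and $h_w\le\ell$. We bound the three resulting sums, leaving aside their common factor $3$.
\begin{itemize}
\item The first is at most $A(\ell,\beta)$, because each $w$ lies in at most $s$ windows.
\item In the second, $\eta^a$ has $X_v$ empty and $h_v=v-w\le\ell$. For fixed $v$, these events are disjoint as $w$ varies. By \eqref{eq:change}, the sum is at most $\frac4{\rho s}A(\ell,\beta-1)$.
\item In the third, $\eta^z$ has $X_w$ empty and $h_w\le\ell$, and $X_v$ is the first occupied cell after $X_w$ on the branch. For fixed $w$, these events are disjoint as $v$ varies. The same bound results.
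\end{itemize}
This proves \eqref{eq:rec}.

Set $\ell_0=1$, $s_i=\lceil\ell_i/K\rceil$, and $\ell_{i+1}=2\ell_i-s_i+1$. For $i\le K$ we have $\ell_i\ge(2-1/K)^i\ge2^{i-1}$. Thus $\ell_K\ge L$ and $s_i\ge2^{i-1}/K$. Since $L\le D$, the hypothesis on $N$ gives $K+1\le N/4$. We may therefore iterate \eqref{eq:rec} to get
\[
A(L,N/2-1)\le B\prod_{i=0}^{K-1}\big(4+48K2^{\lambda-i}\big)\le(52K)^K2^{\lambda^2/2+\lambda}B,
\]
where we used $\sum_{i\ge0}\max\{\lambda-i,0\}\le\lambda^2/2+\lambda$.

It remains to allow the last cell $X_m$ to be occupied. If $h_m=1$, use \eqref{eq:base}. If $2\le h_m\le L$, use \eqref{eq:three} with $w=m-1$, and then \eqref{eq:change} with $\eta(X_m)\le N$. This gives
\[
\E\big[\one\{b\ge N/2,\ h_m\le L\}\Gamma_m\big]\le\Big(1+\frac{12}\rho\Big)B+\Big(3+\frac{12N}\rho\Big)A(L,N/2-1),
\]
and the lemma follows because $1/\rho\le2^\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:res}]
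We have $K\le\lambda+\log_2\log(24nN)+4$, and hence $(52K)^K\le(nN)^C2^{C\lambda\log(2+\lambda)}$. By Lemmas \ref{lem:long} and \ref{lem:short}, the estimate \eqref{eq:decay} holds with
\[
T=\kappa^{-1}(nN)^C2^{\lambda^2/2+C\lambda\log(2+\lambda)},\qquad\delta=Ne^{-N/3}.
\]
The start at $\partial$ has density $(1-\theta)^{-N}\le e^{N/10}$. For any symmetric density $f\le e^{N/10}$ and any $t\ge NT$,
\[
\TV(t)^2\le e^{-N/2}e^{N/10}+Ne^{-N/3}e^{N/5}\le e^{-N/10},
\]
provided that $C_0$ is large.
\end{proof}

\section{Lower bound proof}\label{app:lower}

We use a version of the coarsening of \cite{CFM}. For a finite set $S$ of nonnegative integers with $0\in S$, define
\[
S^0=S,\qquad S^d=\{x\in S^{d-1}:x-d\notin S^{d-1}\}.
\]
By induction, distinct points of $S^d$ are more than $d$ apart. An \emph{$m$-cascade} in $S$ is a sequence of distinct points $z_0,\dots,z_m\in S$ with $|z_i-z_0|\le2^i$ for each $i$.

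\begin{lem}\label{lem:cascade}
Let $z-1\in S$, $z\notin S$, $R=S\cup\{z\}$, and $\ell=2^m$. If $S^\ell\ne R^\ell$, then $S$ contains an $m$-cascade.
\end{lem}

\begin{proof}
The two sets differ at every stage $d\le\ell$. We maintain an interval $[a,b]$ such that, after stage $d$, the point $a$ lies in $S^d\cap R^d$ and the symmetric difference lies in $(a,b]$. Then $b-a>d$, because $a$ and a point of the difference lie in a common set. Initially $[a,b]=[z-1,z]$.

At stage $d$, replace $a$ by $a-d$ as long as $a-d\in S^{d-1}$. The two sets agree to the left of the old interval, so the final $a$ survives in both. If $x$ is a point of difference after stage $d$, then $x$ or $x-d$ was one before. Hence $x$ lies to the right of the old $a$, and $x\le b+d$. If the largest such $x$ exceeds $b$, move $b$ to it. This point lies in $S$, because it exceeds $z$.

Each change moves an endpoint to a new point of $S$, by a distance at most $d\le b-a$. So each change at most doubles the length of the interval. The length grows from $1$ to more than $2^m$, so there are more than $m$ changes. The point $z_0=z-1$ and the first $m$ new endpoints form an $m$-cascade.
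\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) Suppose that all cyclic distances between walkers are at least $3$. The new point $z$ is $x_j$ or $x_j+1$, and $W_i>0$ only if $x_i=z$. So the ensemble never changes. By reversibility, these ensembles cannot be reached from any others. They have total mass at least $1-5N^2/(2n)$.

For (b) and (c), let $S(\bx)$ consist of $0$ and the occupied sites in $\{1,\dots,n\}$. Consider a transition $\bx\to\bx'$ that replaces $x_i$ by $z$. Then $S(\bx)\cup\{z\}=S(\bx')\cup\{x_i\}$, where $\partial$ is read as $0$. Both weights in \eqref{eq:kernel} are positive. Hence $z\notin S(\bx)$ implies $z-1\in S(\bx)$, and $x_i\notin S(\bx')$ implies $x_i-1\in S(\bx')$. By Lemma \ref{lem:cascade}, the set $S^\ell$ with $\ell=2^m$ can change in this transition only if $S(\bx)$ or $S(\bx')$ contains an $m$-cascade.

(b) Take $m=N+1$. The set $S(\bx)$ is too small to contain an $m$-cascade, so $S^\ell=\{0\}$ at all times. Every occupied site therefore has a point of $S$ at most $\ell$ to its left. No site beyond $N\ell$ can be occupied.

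(c) Put $\rho=\theta N/n$, $m=\lfloor\lambda\rfloor-2$, and $\ell=2^m$. Then $\frac18<\rho\ell\le\frac14$ and $2\ell\le n$. Let $E$ be the event that $S^\ell$ meets $[1,2\ell]$. This requires a walker in $[1,2\ell]$, and it holds if there is exactly one such walker and that walker lies beyond $\ell$. Thus
\[
\tfrac1{16}\le\rho\ell(1-2\rho\ell)\le\Pi(E)\le2\rho\ell\le\tfrac12 .
\]
There are at most $(n+1)2^{m(m+3)/2}$ possible $m$-cascades. Each requires at least $m$ given sites to be occupied, which has probability at most $\rho^m\le2^{-m(m+2)}$. So a cascade is present with $\Pi$-probability at most $2n\,2^{-m^2/2}$.

Start from $\Pi(\cdot\,|\,E)$, whose density is at most $16$. The chain leaves $E$ within $t\ge1$ steps with probability at most $64nt\,2^{-m^2/2}$. Since $m\ge\lambda-3$, this is at most $\frac14$ for the stated values of $t$. The event $E$ then has probability at least $\frac34$ at time $t$, while $\Pi(E)\le\frac12$.
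\end{proof}

\end{document}
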